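# Sharp Information Loss Probabilities for Hash Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotic probability that a hash kernel with duplicated features loses information. Up to a factor $1+o(1)$ there are only two causes: two features receive the same code, or fewer buckets are occupied than there are features. With three or more duplicates this holds below the rank threshold. With logarithmically to linearly many duplicates it holds at every load.

**Keywords:** Hashing, Information Loss, Sparse Random Matrices, Rank, Anticoncentration

## 1. Introduction

A hash kernel adds up the features that fall into the same bucket, and this can destroy information. Shi et al. (2009) proposed to hash every feature several times. We denote by $l$ the number of features, by $c$ the number of duplicates per feature, by $n$ the number of buckets, and by $k=n-l$ the number of spare buckets. Their Theorem 2 bounds the probability of information loss by

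$$P_{\rm loss}\le l\left[1-(1-c/n)^c+(lc/n)^c\right].\tag{1}$$

The right side is never below $lc/n$, so it is vacuous once $lc\ge n$. Information loss amounts to rank deficiency of a sparse random matrix, and stronger results are known for related matrices in two regimes.

**Many spare buckets** For fixed $c$ the load $l/n$ at which full rank is lost is known. Below it one has failure bounds of order $n^{2-c}$ in closely related models.

**No spare buckets** For sparse square matrices with independent entries and at least logarithmically many nonzeros per column, the singularity probability is asymptotically that of a zero row or column.

**Our Contribution** We replace (1) by an asymptotic equality which covers both regimes and the transition between them (Theorem 3). It is uniform in $c$, up to a constant fraction of $n$. For $\ln n\ll c\ll n$ it implies

$$-\ln P_{\rm loss}=(1+o(1))\,c\,\min\{k+1,\ \ln(n/c)\}.\tag{2}$$

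Thus about $\ln(n/c)$ spare buckets reduce the loss probability to the unavoidable probability of two equal codes. This lies far below the singularity probability of the square matrix, so it cannot be obtained by deleting columns from one.

**Outline** Section 2 reviews previous work and Section 3 sets up the model. Section 4 states the theorem and reduces it to a bound on dependencies among many features. That bound is proved in Section 5. Section 6 describes what remains open.

## 2. Previous Work

**Norm Preservation** The distortion caused by signed feature hashing was studied by Weinberger et al. (2009), Freksen et al. (2018) and Jagadeesan (2019). The subspace guarantees of Heidary (2026) and Beretta et al. (2026) imply injectivity of signed schemes when $n$ is a large multiple of $l$. They do not give the asymptotic failure probability.

**Thresholds** For fixed $c$, Goodrich and Mitzenmacher (2011) show that peeling fails with probability $O(l^{2-c})$ below the peeling threshold. The higher threshold for full rank is that of random XORSAT (Dubois and Mandler, 2002; Pittel and Sorkin, 2016), and it is the same over all finite fields (Ayre et al., 2020; Coja-Oghlan et al., 2023). Pittel and Sorkin also obtain a failure bound of order $l^{2-c}$ for their constrained model over $\mathbb F_2$. For fixed $c$ our contribution is therefore mainly the leading constant. Most of our work concerns growing $c$ and $k=o(n)$.

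**Square Matrices** Litvak and Tikhomirov (2022) and Huang (2020) give sharp singularity probabilities for sparse Bernoulli matrices, and Huang also treats fixed corank. For square matrices with exactly $c$ ones per column, Ferber et al. (2022) prove that the singularity probability is $o(1)$ when $(1+\epsilon)\ln n\le c\le n/2$. Li et al. (2026) bound it by $O(c^{-1/2})$ when $C\ln n\le c\le n/2$.

**Swapping** We use the level set method of Halász (1977) and the swapping argument of Kahn, Komlós and Szemerédi (1995), working modulo a prime as in Tao and Vu (2007). Swapping relies on a bound of Odlyzko (1988) for the probability that a random vector lies in a subspace. We add three steps:

- We make the base of that bound arbitrarily small by first factoring out most of the columns.
- We bound the *fraction* of structured kernel vectors, which removes the need to control the corank.
- We resample about $\ln(n/c)$ columns together, which gains a factor for every spare bucket.

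## 3. Hashing with Duplicates

**Codes** Let $h:[l]\times[c]\to[n]$ be a uniformly random function. The *code* of feature $j$ is $a_j=\sum_{i=1}^c e_{h(j,i)}$. The codes are independent copies of a random vector $a$, and they form the columns of an $n\times l$ matrix $A$. A feature vector $x\in\mathbb R^l$ is hashed to $Ax$.

**Definition 1 (Information Loss, after Shi et al., 2009)** *The function $h$ loses information if, for some distribution of labeled examples and some loss function, the best predictor based on $Ax$ is strictly worse than the best predictor based on $x$. We write $P_{\rm loss}$ for the probability of this event.*

This is exactly the event $\operatorname{rank}A<l$. If $A$ has a left inverse, any predictor can be composed with it. Otherwise $A$ has a nonzero integer kernel vector. Its positive and negative parts are two count vectors with the same hash, and we may give them opposite labels.

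**Two Obstructions** Two features are *twins* if their codes agree. Put

$$q=\mathrm P(a_1=a_2),\qquad T=\binom l2q.$$

There are $\binom{n+c-1}{c}$ possible codes, each of probability at most $c!/n^c$. Hence for $c\le n/10$,

$$(c/3n)^c\le q\le c!/n^c.\tag{3}$$

Codes without a repeated bucket show that $q=(1+o(1))c!/n^c$ if $c=o(\sqrt n)$.

Let $Z$ be the number of empty buckets. The table is *crowded* if $Z>k$, that is, if fewer than $l$ buckets are occupied. Put $P_{\rm cr}=\mathrm P(Z>k)$. If $w_r$ is the probability that $cl$ uniform throws cover $n-r$ buckets, then

$$\mathrm P(Z=r)=\binom nr(1-r/n)^{cl}\,w_r.\tag{4}$$

Since $w_{k+1}\ge1-le^{-c}$, equation (4) and a union bound give

$$(1-le^{-c})\,U\le P_{\rm cr}\le U,\qquad U:=\binom n{l-1}\Big(\frac{l-1}n\Big)^{cl}.\tag{5}$$

Both twins and crowding cause information loss.

**The Threshold** For $c\ge3$ let

$$\alpha_c=\sup\left\{\alpha>0:\ e^{-c\alpha x^{c-1}}+c\alpha x^{c-1}-(c-1)\alpha x^c\le1\text{ for all }x\in[0,1]\right\}.$$

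For instance $\alpha_3\approx0.918$. Taking $x=1$ shows that $1-\alpha_c\ge e^{-c}$.

**Theorem 2 (Coja-Oghlan et al., 2023, Theorem 1.2)** *Fix $c\ge3$, a prime $p$ and $\alpha<\alpha_c$. Draw at most $\alpha n$ vectors independently and uniformly from the $0/1$ vectors of length $n$ with exactly $c$ ones. With probability $1-o(1)$ they are linearly independent over $\mathbb F_p$.*

## 4. Analysis

**Theorem 3** *There is an absolute constant $\delta>0$ with the following property. Fix $\epsilon>0$. Let $3\le c\le\delta n$ and $2\le l\le n$, and assume at least one of*

$$\text{(a)}\quad n-l\ge(1+\epsilon)(1-\alpha_c)n,\qquad\qquad\text{(b)}\quad c\ge(\tfrac12+\epsilon)\ln n.$$

*Then, as $n\to\infty$ and uniformly in $c$ and $l$,*

$$P_{\rm loss}=(1+o(1))\left[\binom l2q+P_{\rm cr}\right].$$

For fixed $c$ and a load bounded below $\alpha_c$, crowding is negligible and the right side is $(1+o(1))\binom l2c!/n^c$. In the example $l=10^5$, $n=10^8$, $c=3$ of Shi et al., (1) gives $0.0117$. The finite inequalities (6) and (7) below place the true value between $2.9\cdot10^{-14}$ and $3.2\cdot10^{-14}$.

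**Conventions** Throughout, $n$ is large and, without loss of generality, $\epsilon<1/6$. Put $m=\lceil\ln(3n/c)\rceil$. Then

$$q\ge e^{-cm},\qquad 3\ln n\le cm\le\delta(1+\ln(3/\delta))\,n.$$

We choose $\delta$ after all other absolute constants. Thus $cm/n$ and $cm^2/n$ are as small as we need, and $e^{-\kappa n}=o(q)$ for each absolute constant $\kappa>0$ that occurs. We also use that the occupancy indicators of disjoint groups of buckets are negatively associated (Dubhashi and Ranjan, 1998). Their exponential moments, and hence their Chernoff bounds, are therefore no worse than for independent indicators.

**Lower Bound** We first check that the two obstructions rarely coincide.

**Lemma 4** *$P_{\rm loss}\ge(1-o(1))(T+P_{\rm cr})$.*

**Proof** By Bonferroni's inequality,

$$T\,(1-T-l\,c!/n^c)\le\mathrm P(\text{twins})\le T.\tag{6}$$

The left side is $(1-o(1))T$, because $n^2c!/n^c\le6/n$.

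If $l\le n/10$, then

$$U\le\big(\sqrt e\,(l-1)/n\big)^{(c-1)l}\le(2/n)^{2(c-1)}=o(n^{-c}).$$

So $P_{\rm cr}\le U=o(q)$ and we are done.

Let $l>n/10$. The probability that at most $n/20$ buckets are occupied is at most $2^n20^{-cl}\le e^{-n/5}$. Now condition on $a_2,\dots,a_l$, and suppose that they occupy a set $O$ with $n/20<|O|<l$. Then $a_1=a_2$ has probability at most $c!/n^c$. On the other hand, $a_1$ is supported in $O$ with probability at least $20^{-c}$, and this makes the table crowded. Summing over pairs of features,

$$\mathrm P(\text{twins and crowded})\le n^2(20c/n)^cP_{\rm cr}+e^{-n/5}=o(T+P_{\rm cr}).\qquad\blacksquare$$

**Short Dependencies** For the upper bound we reduce $A$ modulo a prime $p>c$, which cannot increase its rank. A *circuit* is a minimal set of columns that is dependent over $\mathbb F_p$. All columns have entries in $[0,c]$ and coordinate sum $c$. Hence there are no circuits of size one, and circuits of size two are twins.

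**Lemma 5** *There is an absolute constant $\beta\in(0,1/10)$ such that, uniformly over primes $p>c$, the probability of a circuit with size in $[3,\beta n]$ is $o(T)$.*

**Proof** No bucket receives exactly one of the $cs$ duplicates belonging to a circuit of size $s$. So at least half of them land in a bucket used by an earlier one. For $cs\le n$, the probability of a circuit of size $s$ is therefore at most

$$\binom ls(4cs/n)^{cs/2}.\tag{7}$$

Put $u=c/2-1\ge c/6$. Since $\binom ls\le3\binom l2n^{-2}(en/s)^s$, the quantity (7) is at most

$$3\binom l2n^{-2}\left[4ec\,(4cs/n)^u\right]^s\le3\binom l2n^{-2}(C_1cs/n)^{us}$$

for an absolute $C_1\ge4$. Let $\eta=e^{-3}/C_1$. For $s\le\eta n/c$ these bounds decrease by a factor of at least $e$ at each step. By (3), their sum over $3\le s\le\eta n/c$, divided by $T$, is at most

$$6n^{-2}(9C_1)^c(3C_1c/n)^{c/2-3}\le6(9C_1)^c(3C_1c/n)^u\le6(C_2c/n)^{c/6}=O(n^{-1/2}),$$

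where $C_2$ is absolute.

Now let $\eta n/c<s\le\beta n$. For a circuit of size $s$, some $s-1$ rows determine its dependency $x$ up to scale, and all entries of $x$ are nonzero. Fix the $s$ columns and the $s-1$ rows, and form at least $n/3$ disjoint pairs from the other buckets. Reveal the position of each of the $cs$ duplicates, except that for a duplicate landing in a pair we do not reveal which of the two buckets it takes. This determines $x$.

A pair that received a duplicate has both rows orthogonal to $x$ with probability at most $1/2$, independently of the other pairs. Each pair receives a duplicate with probability at least $1-e^{-2\eta}\ge\eta$. By negative association, the probability for our fixed choice is at most $(1-\eta/2)^{n/3}$. There are at most $(e/\beta)^{2\beta n}$ choices in all. For small $\beta$ the total is at most $e^{-\eta n/12}=o(q)$. ■

**Long Dependencies** Put $K=6+3\ln(2/\beta)$ and let $p$ be the smallest prime with $p\ge e^{Kc}$, so that $p\le2e^{Kc}$. Let $B$ be the event that some circuit has more than $\beta n$ columns. Section 5 proves the following.

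**Proposition 6** *Under the assumptions of Theorem 3, $\mathrm P(B)\le(1+o(1))P_{\rm cr}+o(q)$.*

**Proof of Theorem 3** Lemma 5 gives $P_{\rm loss}\le(1+o(1))T+\mathrm P(B)$. Combine this with Proposition 6, the inequality $q\le T$, and Lemma 4. ■

**Corollary 7** *If $c-\ln n\to\infty$ and $c\le\delta n$, then for all $2\le l\le n$,*

$$P_{\rm loss}=(1+o(1))\left[\binom l2q+\binom n{l-1}\Big(\frac{l-1}n\Big)^{cl}\right].$$

*If $c/\ln n\to\infty$ and $c=o(n)$, then (2) holds. In that case $P_{\rm loss}/T\to1$ for $k+1\ge(1+\epsilon)\ln(n/c)$, while $P_{\rm loss}/T\to\infty$ for $k+1\le(1-\epsilon)\ln(n/c)$.*

**Proof** The first claim follows from (5). For the others, (3) gives $-\ln T=(1+o(1))c\ln(n/c)$. Since $1\le\binom n{l-1}\le n^{k+1}$, we have $-\ln U=(1+o(1))c(k+1)$ for $k\le\sqrt n$. For larger $k$, either $l>n/10$ and $-\ln U\ge c(k+1)/11$, or $l\le n/10$ and the proof of Lemma 4 applies. In both cases $U=o(T)$. ■

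## 5. Long Circuits

All linear algebra in this section is over $\mathbb F_p$. We fix the absolute constants

$$\theta=e^{-6K},\qquad\omega=\theta^2/8,\qquad\gamma=\frac1{100(1+1/\omega)},\qquad i_0=\lceil4/\gamma\rceil.$$

Choose an integer $M$ with $(1-1/(2i_0^2))^{M-1}\le\gamma/2$, and put

$$L=4M,\qquad\xi=\min\{\beta/16,\ e^{-2M(K+1)}/5\},\qquad J=\lfloor\xi n\rfloor.$$

Until Section 5.5 we assume $c\ge c_0$, where $c_0$ is a sufficiently large absolute constant. We write $\kappa$ for a sufficiently small positive absolute constant. Finally, $G$ denotes the matrix of the first $N$ codes, where $\beta n/2\le N\le n$, and $Y(G)$ denotes its left kernel.

### 5.1 Almost Constant Vectors

Call $y\in\mathbb F_p^n$ *almost constant* if some value occurs in all but at most $Ln/c$ coordinates. Following coding theory (Di et al., 2002), call a set of buckets a *stopping set* if no column has exactly one duplicate in it. An empty bucket is a stopping set, and so is the support of a left kernel vector. Unions of stopping sets are stopping sets.

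Let $R(G)$ be the union of all stopping sets of size at most $Ln/c$. We call $G$ *regular* if $|R(G)|\le\theta n/c$ and every almost constant vector in $Y(G)$ is supported in $R(G)$.

**Lemma 8** *The matrix $G$ is regular with probability at least $1-e^{-\kappa n}$.*

**Proof** Fix a set of $r\le Ln/c$ buckets. A column misses it with probability at least $e^{-2L}$. If $r>\theta n/c$, a column has exactly one duplicate in it with probability at least $\theta e^{-2L}$. The number of sets is at most

$$(ec/L)^{Ln/c}\le\exp(\beta\theta e^{-2L}n/4).$$

Hence, with the stated probability, every such set is missed by some column and no stopping set has size in $(\theta n/c,Ln/c]$.

Form $R(G)$ by adding stopping sets one at a time. Since $2\theta\le L$, its size cannot jump over this interval. Next suppose that $y\in Y(G)$ equals $v$ outside at most $Ln/c$ coordinates. A column missing these coordinates gives $cv=0$. So $v=0$, and the support of $y$ lies in $R(G)$. ■

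### 5.2 Swapping Columns

Write $e_p(x)=e^{2\pi ix/p}$ and define

$$\varphi(y)=\frac1n\sum_{j=1}^ne_p(y_j),\qquad\psi_s(y)=\sum_{t\in\mathbb F_p\setminus\{0\}}|\varphi(ty)|^s.$$

Let $d=2\lfloor c/(2M)\rfloor$, so that $c/(2M)\le d\le c/M$. A *light column* $b$ is the sum of $d/2$ random unit vectors minus the sum of $d/2$ further ones, all independent and uniform. Fourier inversion gives

$$\mathrm P(a\perp y)\le\frac{1+\psi_c(y)}p,\qquad\mathrm P(b\perp y)=\frac{1+\psi_d(y)}p.\tag{8}$$

Similarly, for a subspace $W$ and $y$ uniform in $W^\perp$,

$$\mathrm P(a\in W)\le\mathbf E|\varphi(y)|^c,\qquad\mathrm P(b\in W)=\mathbf E|\varphi(y)|^d.\tag{9}$$

The first lemma is Halász's argument in the form we need.

**Lemma 9** *If $y$ is not almost constant, then $\psi_c(y)\le\gamma(1+\psi_d(y))$.*

**Proof** Let $f(t)=|\varphi(ty)|^d=\mathbf E\,e_p(t\langle b,y\rangle)$ and $S(u)=\{t:1-f(t)\le u\}$. The mean of $|\varphi(ty)|^2$ over $t\in\mathbb F_p$ is the sum of the squared frequencies of the values of $y$. This is at most $1-L/c$. So $f(t)\le e^{-Ld/(2c)}\le1/e$ for some $t$, and $S(1/2)\ne\mathbb F_p$.

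The function $\sqrt{2(1-f(t))}$ is the $L^2$ norm of $1-e_p(t\langle b,y\rangle)$, so it is subadditive in $t$. With $u=1/(2i_0^2)$, the $i_0$-fold sumset of $S(u)$ therefore lies in $S(1/2)$. The Cauchy–Davenport theorem yields

$$i_0(|S(u)|-1)\le|S(1/2)|\le2\sum_tf(t).$$

Consequently

$$\psi_c(y)\le\sum_{t\ne0}f(t)^M\le|S(u)|-1+(1-u)^{M-1}\sum_tf(t)\le\gamma\sum_tf(t).\qquad\blacksquare$$

**Lemma 10** *Let $I_1,\dots,I_u$ be disjoint sets of $t$ buckets each. Assume that the unit vectors of each set are linearly independent modulo a subspace $W$. For $y$ uniform in $W^\perp$ and every integer $1\le s\le c$,*

$$\big(\mathbf E|\varphi(y)|^s\big)^{1/s}\le1-\frac{ut}n+\frac{ut}n\sqrt{s/t}.$$

**Proof** Within each $I_i$ the coordinates of $y$ are independent and uniform. Since $s<p$, the $2s$-th absolute moment of $\sum_{j\in I_i}e_p(y_j)$ counts pairs of $s$-tuples which are rearrangements of each other. It is therefore at most $s!\,t^s$, so the sum has $L^s$ norm at most $\sqrt{st}$. Apply Minkowski's inequality, bounding each of the remaining $n-ut$ terms by one. ■

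**Lemma 11** *Let $V_0$ be the span of the first $N-8J$ codes. With probability at least $1-e^{-n}$, every subspace $W\supseteq V_0$ with $\dim W\le\dim V_0+J$ satisfies $\mathrm P(b\in W)\le1/(2p)$.*

**Proof** Fix a set $I$ of $4J$ buckets. Start from the coordinate subspace $\mathbb F_p^I$ and add the $N-8J$ codes in turn. The current space always has codimension at least $4J$, so some $4J$ unit vectors are independent modulo it. As $c\le J$, Lemma 10 and (9) show that the next code lies in the current space with probability at most $(1-2J/n)^c$.

The probability that this happens at least $2J$ times for some $I$ is at most $4^ne^{-4J^2c/n}\le e^{-n}$. Otherwise, for every $I$,

$$\dim(V_0+\mathbb F_p^I)\ge4J+(N-8J)-2J\ge\dim V_0+2J.$$

So any $4J$ buckets include $J$ whose unit vectors are independent modulo $W$. Remove such sets greedily until fewer than $4J$ buckets remain. Lemma 10 and (9) give

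$$\mathrm P(b\in W)\le\big(4\xi+\sqrt{d/J}\big)^d\le(5\xi)^{c/(2M)}\le e^{-(K+1)c}\le\frac1{2p}.\qquad\blacksquare$$

Call $y$ *biased* if it is not almost constant and $|\varphi(y)|>\theta$.

**Lemma 12** *The fraction $F$ of biased vectors in $Y(G)$ satisfies $\mathbf EF\le e^{-\kappa n}$.*

**Proof** For a matrix $H$ with $n$ rows put $\pi_H(y)=\mathbf 1[y\in Y(H)]/|Y(H)|$. Then $\sum_y\pi_H(y)=1$, and $F$ is the sum of $\pi_G(y)$ over biased $y$.

First consider biased $y$ with $\psi_c(y)\le\omega$. By Hoeffding's inequality for the real and imaginary parts of $\varphi$, there are at most $4e^{-\theta^2n/4}p^n$ of them. By (8) and $|Y(G)|\ge p^{n-N}$, each has $\mathbf E\pi_G(y)\le(1+\omega)^Np^{-n}$. Together they contribute at most $4e^{-\theta^2n/8}$.

Now let $y$ be biased with $\psi_c(y)>\omega$. Put $\rho=\mathrm P(a\perp y)$ and $\rho'=\mathrm P(b\perp y)$. By (8) and Lemma 9,

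$$\rho\le\rho'/100,\qquad\rho'\ge1/p.$$

Condition on the first $N-8J$ codes and assume that the conclusion of Lemma 11 holds. Draw independent light columns $b_1,\dots,b_J$. Let $D_y$ be the event that they are orthogonal to $y$ and linearly independent modulo $V_0$. Exposing them in turn gives

$$\mathrm P(D_y)\ge\big(\rho'-1/(2p)\big)^J\ge(\rho'/2)^J.$$

For a set $S$ of $J$ positions among the last $8J$, let $G_S$ be $G$ with these columns replaced by $b_1,\dots,b_J$. Suppose that $D_y$ holds and that the last $8J$ codes have rank $r$ modulo $V_0$. By the exchange lemma, the light columns together with $\max(0,r-J)\le7J$ of these codes have rank at least $r$ modulo $V_0$. So $\operatorname{rank}G_S\ge\operatorname{rank}G$ for some $S$. This proves the pointwise inequality

$$\mathbf 1[D_y]\,\pi_G(y)\le\sum_S\mathbf 1[a_j\perp y\text{ for all }j\in S]\ \pi_{G_S}(y).$$

In each product the two factors are conditionally independent. Taking conditional expectations,

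$$\mathbf E\pi_G(y)\le(2\rho/\rho')^J\sum_S\mathbf E\pi_{G_S}(y)\le50^{-J}\sum_S\mathbf E\pi_{G_S}(y).$$

The sum over these $y$ is at most $50^{-J}\binom{8J}J\le2^{-J}$. Altogether $\mathbf EF\le4e^{-\theta^2n/8}+e^{-n}+2^{-J}$. ■

### 5.3 Resampling Several Columns

Let $\nu$ be the dimension of the space of left kernel vectors of $A$ supported in $R(A)$. Put $\Lambda=2(2/\beta)^m$.

**Lemma 13** *For every $l\le n$, $\ \mathrm P(B)\le\mathbf E\min\{1,\Lambda p^{\nu-k-1}\}+o(q)$.*

**Proof** We may assume $l>\beta n$. Take $N=l-m$, and let $V$ be the column span of $G$. For $z\in\mathbb F_p^m$ put $v_z=\sum_{j=1}^mz_ja_{N+j}$. Let $D$ be the event that $v_z\in V$ for some $z$ with no zero entry.

The event $D$ holds whenever the last $m$ columns lie in a common circuit. On $B$, a random permutation of the columns achieves this with probability at least $(\beta/2)^m$. The event $\mathcal E=\{\Lambda p^{\nu-k-1}<1\}$ is invariant under such permutations. Hence

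$$\mathrm P(B)\le\mathrm P(\text{not }\mathcal E)+(2/\beta)^m\,\mathrm P(D\cap\mathcal E).\tag{10}$$

Condition on a regular $G$. Write $R=R(G)$ and $Y=Y(G)$, and let $Y_0$ consist of the vectors of $Y$ supported in $R$. Reveal which duplicates of the last $m$ columns fall into $R$, and where. The others remain independent and uniform outside $R$. There are at least $cm/2$ of them, except with probability at most $2^{cm}(\theta/c)^{cm/2}\le\theta^{cm/2}$. Assume that this is so.

The bilinear form $(y,z)\mapsto\langle y,v_z\rangle$ on $Y_0\times\mathbb F_p^m$ is now known. Its left kernel consists of the left kernel vectors of $A$ supported in $R$. Their supports are small stopping sets of $A$, so they lie in $R(A)$. Conversely $R(A)\subseteq R$. Thus $\nu$ is known, and the form has rank $\dim Y_0-\nu$.

For $z$ with no zero entry, the conditional probability of $v_z\in V$ is

$$\frac1{|Y|}\sum_{y\in Y}\mathbf E\,e_p(\langle y,v_z\rangle).$$

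The terms with $y\in Y_0$ contribute $\mathbf 1[v_z\perp Y_0]\,|Y_0|/|Y|$. Exactly $p^{m+\nu}/|Y_0|$ vectors $z\in\mathbb F_p^m$ satisfy $v_z\perp Y_0$, and $|Y|\ge p^{k+m}$. Summed over $z$, these terms therefore contribute at most $p^{\nu-k}$.

By regularity, no vector of $Y\setminus Y_0$ is almost constant. Multiplication by $z_j$ permutes this set. So all but at most $mF|Y|$ of its elements satisfy $|\varphi(z_jy)|\le\theta$ for every $j$. For such $y$, each unrevealed duplicate contributes a factor of modulus at most

$$\frac{\theta n+|R|}{n-|R|}\le2\theta.$$

On $D$ there are at least $p-1$ valid vectors $z$. Hence the conditional probability of $D$ is at most

$$2p^{\nu-k-1}+p^m\big((2\theta)^{cm/2}+mF\big).$$

Insert this into (10). The first term yields the expectation in the statement. We have $p(2\theta)^{c/2}\le e^{-Kc}$ and $2/\beta\le e^c$. By Lemmas 8 and 12, the remaining terms and the excluded events add up to at most

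$$e^{cm}\left(2e^{-Kcm}+(1+mp^m)e^{-\kappa n}\right).$$

This is $o(q)$, since $q\ge e^{-cm}$ and $cm/n$ is small. ■

### 5.4 Empty Buckets

Put $\sigma=|R(A)|$. The set $R(A)$ contains all empty buckets, and the row of an occupied bucket is nonzero modulo $p$. Therefore

$$\nu\le\sigma,\qquad\text{and}\qquad\nu\le\sigma-1\ \text{ if }\ \sigma\ne Z.\tag{11}$$

**Lemma 14** *For $0\le r\le\theta n/c$,*

$$\mathrm P(\sigma=r,\,Z\ne r)\le(e^{r^2c^2/n}-1)\,\mathrm P(Z=r),\qquad\mathrm P(Z=r+1)\ge e^{-3c}\,\mathrm P(Z=r).$$

**Proof** Fix a set $R$ of $r$ buckets. If $R(A)=R$ and $Z\ne r$, then $R$ is a stopping set, it receives a duplicate, and all other buckets are occupied. A column misses $R$ with probability $\tau=(1-r/n)^c\ge1/2$. It has two or more duplicates in $R$ with probability at most $(rc/n)^2/2$. So the first two conditions hold with probability at most $\tau^l(e^{r^2c^2/n}-1)$.

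Given the duplicates in $R$, at most $cl$ others remain. They cover the complement of $R$ with probability at most $w_r$. Sum over $R$ and compare with (4).

The second claim also follows from (4). We have $\binom n{r+1}\ge\binom nr$ and $(1-1/(n-r))^{cl}\ge e^{-3c}$. Moreover $w_{r+1}\ge w_r$, as one sees by removing a bucket and rethrowing its contents. ■

**Proof of Proposition 6 for large $c$** Let $c_1\ge c_0$ be large in terms of $\epsilon$, and put $\mu=ne^{-c}$. We distinguish three ranges, each with a cutoff $r_0$. Together they cover all cases of the theorem with $c\ge c_1$.

| Range | Condition | $r_0$ |
|---|---|---|
| I | $c_1\le c\le\frac23\ln n$, and (a) holds | $\lceil(1+\epsilon/4)\mu\rceil$ |
| II | $(\frac12+\epsilon)\ln n\le c\le\ln^2n$ | $\lceil n^{(1-\epsilon)/2}\rceil$ |
| III | $\ln^2n<c\le\delta n$ | $4m$ |

In each range $r_0+m+1\le\theta n/c$. In ranges I and II we have $q\ge e^{-2\ln^3n}$.

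*Step 1: if $k\le r_0+m$, then $\mathrm P(\sigma\ge r_0)=o(q)$.* Here $l\ge0.9n$, and Lemma 8 disposes of $\sigma>\theta n/c$. For $1\le r\le\theta n/c$, Lemma 14 and (4) give

$$\mathrm P(\sigma=r)\le e^{r^2c^2/n}\,\mathrm P(Z=r)\le e^{rg(r)},\qquad g(r)=\frac{rc^2}n+\ln\frac{en}r-\frac{cl}n.\tag{12}$$

The function $g$ is convex and $g(\theta n/c)\le-c/2$. So it suffices to bound $g$ at the left end of an interval.

In range III, $g(1)\le-c/2$, and the sum of (12) over $r\ge r_0$ is at most $2e^{-2cm}$. In range II, $g(r_0)\le1-\frac\epsilon2\ln n+o(1)\le-1$, and the sum is at most $2e^{-r_0}$.

In range I we have $\mu\ge n^{1/3}$ and $c-cl/n\le2ce^{-c}$. For large $c_1$ this gives $g(20\mu)\le-1$, so the values $r\ge20\mu$ contribute at most $2e^{-20\mu}$. It also gives $\mathbf EZ\le(1+\epsilon/8)\mu$. By (12) and the Chernoff bound for $Z$,

$$\mathrm P(r_0\le\sigma\le20\mu)\le\exp\big(400c^2e^{-c}\mu-\epsilon^2\mu/200\big)\le e^{-\epsilon^2\mu/400}.$$

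All these bounds are $o(q)$.

*Step 2: the case $k\ge r_0+m$.* At $k=r_0+m$, Lemma 13, Step 1 and (11) give

$$\mathrm P(B)\le\Lambda p^{-m}+o(q)=o(q).$$

Deleting columns creates no circuits, so the same bound holds for all larger $k$. This settles range I, where (a) implies $k\ge(1+\epsilon)\mu\ge r_0+m$.

*Step 3: the case $k<r_0+m$ in ranges II and III.* Now $m\le3c$, so $\Lambda\le e^{(K-5)c}$ by the choice of $K$. For every integer $i$ it follows that

$$\min\{1,\Lambda p^{i-k-1}\}\le\chi(i):=\min\{1,e^{-5c(k+1-i)}\}.$$

Put $\Delta=e^{r_0^2c^2/n}-1$. Lemmas 13 and 14, Step 1 and (11) yield

$$\mathrm P(B)\le\mathbf E\chi(Z)+\Delta\,\mathbf E\chi(Z-1)+o(q).$$

By Lemma 14, $\mathrm P(Z=k+1-i)\le e^{3ci}P_{\rm cr}$ for $0\le i\le k+1$. Summing geometric series,

$$\mathbf E\chi(Z)\le(1+2e^{-2c})P_{\rm cr},\qquad\mathbf E\chi(Z-1)\le\mathrm P(Z\ge k+2)+2e^{-5c}P_{\rm cr}.$$

In range II we have $\Delta=o(1)$, and the claim follows. In range III we have $\Delta\le e^{16m^2c^2/n}\le e^{c/4}$. Moreover, by (5),

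$$\mathrm P(Z\ge k+2)\le\binom n{k+2}\Big(1-\frac{k+2}n\Big)^{cl}\le ne^{-0.9c}\,U\le2ne^{-0.9c}P_{\rm cr}.$$

So $\Delta\,\mathbf E\chi(Z-1)=o(P_{\rm cr})$ here as well. ■

### 5.5 Boundedly Many Duplicates

**Proof of Proposition 6 for $c<c_1$** We may treat $c$, and hence $p$, as fixed. For large $n$ condition (b) fails, so (a) holds. It says that $l\le(\alpha_c-2\zeta)n$, where $\zeta=\epsilon(1-\alpha_c)/2$.

Draw $l'=\lfloor(\alpha_c-\zeta)n\rfloor$ codes, and let $X$ be the dimension of their space of dependencies. The expected number of codes with a repeated bucket is $O(1)$. Theorem 2 applies to the others, so $\mathbf EX=o(n)$. Changing one code changes $X$ by at most one. By the bounded differences inequality, $p^X\le e^{\beta\zeta n/4}$ except with probability $e^{-\Omega(n)}$.

We obtain $A$ by keeping $l$ of these $l'$ codes at random. A given dependency with more than $\beta n$ nonzero coefficients survives with probability at most $(l/l')^{\beta n}\le e^{-\beta\zeta n/2}$. A union bound over the $p^X$ dependencies gives $\mathrm P(B)\le e^{-\Omega(n)}$. This is $o(q)$, since $q\ge n^{-c}$. ■

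## 6. Discussion

We showed that a feature needs no bucket of its own to survive hashing. In the range of Theorem 3, almost all information loss comes from equal codes or from too few occupied buckets. Both conditions can be checked without any linear algebra.

The theorem does not cover $c>\delta n$, and our constant $\delta$ is very small. For $c<(\frac12+\epsilon)\ln n$ it does not cover $n-l<(1+\epsilon)(1-\alpha_c)n$, which includes the critical window around the threshold. Finally, like (1), it concerns exact recoverability and does not bound the condition number of $A$.
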